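# A Nearly Linear Robustness Gap Between Implicit and Conventional Sliding Mode Control for Arbitrarily Varying Interval Gain Matrices

Claude

*Autonomous unpublished manuscript*

*Abstract*—This paper determines, up to a logarithmic factor, how much robustness can be lost by using a conventional controller in place of a sliding mode control (SMC) law defined by a nonlinear vector equation. The plant has $m$ inputs. The entries of its high-frequency gain matrix (HFGM) vary arbitrarily fast within given intervals, and stability refers to all solutions of the convexified closed loop. A controller is called conventional if it is an $m$-relay law or a unit vector law with constant matrices, or a linear time-invariant controller of any finite order. An implicit law succeeds whenever the intervals contain no singular matrix. For every $m$, a plant is constructed on which the implicit law tolerates any relative uncertainty below 1 in the diagonal gains, while no conventional controller tolerates more than $O(\ln m/m)$. Conversely, the ratio of the two margins never exceeds $(3+2\sqrt2)m$. A strict gap already occurs with four inputs. These impossibility results concern stability itself and assume no particular form of Lyapunov function.

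## I. Introduction

Sliding mode control steers a plant that is affine in its input onto a prescribed manifold and holds it there despite disturbances [1]. The input acts on the sliding variables through the HFGM. With one input, only the sign of this gain and a bound are needed. With several inputs, the tolerable uncertainty may depend on the form of the control law.

The usual laws multiply a vector of relays, or a unit vector, by a constant matrix. They are known to work when the HFGM is known or positive definite [2]. Hsu et al. [3] gave further matrix conditions for relays. Coutinho et al. [4] designed both laws for polytopic uncertainty by linear matrix inequalities. These conditions are sufficient, so their failure does not rule out a better choice of the constant matrices.

Feng et al. [5] proposed to compute the control from a vector equation containing its own absolute value, in order to handle uncertain HFGMs that are not positive definite. Under their norm condition, however, an ordinary relay law also works (Remark 1). This leaves open whether an implicit law can do anything that conventional laws cannot, and how large its advantage can be.

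Related comparisons have been made in robust control. Petersen [6] showed that quadratic stabilizability by nonlinear feedback does not imply quadratic stabilizability by linear feedback. Blanchini and Megretski [7] gave a plant with time-varying uncertainty that admits a nonlinear stabilizer but no static linear one. Shakouri et al. [8] showed that compact sets of time-invariant discrete-time plants can require nonlinear dynamic feedback. These works do not determine the size of the gap for an interval HFGM.

In this paper, the worst-case ratio between the margins of the implicit law and of the best conventional controller is shown to lie between a constant multiple of $m/\ln m$ and $(3+2\sqrt2)m$. No limit is placed on how fast the HFGM varies. The margin of the implicit law and the upper bound follow quickly from theorems of Rohn [9] and Rump [10]. The contribution is the lower bound, which holds against linear time-invariant controllers of every order, together with a four-input example. The lower bound uses long chains of slightly uncertain gains, related to Rump's extremal matrices, and a planar sign rule of the kind introduced by Kasteleyn [11].

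Section II fixes the model. Section III states the theorems and a necessary condition for conventional controllers. Section IV applies this condition to two plants, and Section V concludes. The lemmas are proved in the Appendices.

*Notation.* Absolute values and inequalities are entrywise. The symbol $\|\cdot\|$ denotes the maximum norm and its induced matrix norm, and $\rho(\cdot)$ is the spectral radius. The coordinate vectors are $e_i$, and $\mathbf 1$ is the vector of ones. The vector $\operatorname{sign}(x)$ lists the signs of the entries of $x$, with the value $1$ at zero, and $S(x)=\operatorname{diag}(\operatorname{sign}(x))$.

## II. Prerequisite Knowledge

The sliding variables $s\in\mathbb R^m$ of an affine plant with state $x$ and input $u\in\mathbb R^m$ obey

$$\dot s=G(x,t)u+\eta(x,t),\tag{1}$$

where $G$ is the HFGM and $\eta$ collects drift and disturbance.

**Assumption 1.** *A nonsingular matrix $G_0$, a matrix $\Delta\ge0$, a radius $r\ge0$ and a vector $\bar\eta$ are given. All that is known is $|\eta|\le\bar\eta$ and*

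$$G(x,t)\in\mathcal G_r=\{G:\ |G-G_0|\le r\Delta\}.$$

Since $G$ need not be continuous in either argument, the closed loop is read as a differential inclusion [12]. At each state, $\dot s$ ranges over the convex hull of the vectors $Gu+\eta$, where $G\in\mathcal G_r$, $|\eta|\le\bar\eta$, and $u$ is a limit value of the control law there. A controller *stabilizes* $\mathcal G_r$ if the origin of this inclusion is globally asymptotically stable when $\bar\eta=0$.

**Definition 1.** *The conventional controllers are*

1. *the relay laws $u=-K\operatorname{sign}(Ls)$;*
2. *the unit vector laws $u=-Ks/\|Ls\|_2$;*
3. *the linear controllers $\dot\xi=A_c\xi+B_cs$, $u=C_c\xi+D_cs$, of any finite order.*

*All matrices are constant, $K$ and $L$ are $m\times m$, and $L$ is nonsingular.*

**Definition 2.** *The margin $r_*$ is the least $r$ for which $\mathcal G_r$ contains a singular matrix, or $\infty$ if there is none. The margin $r_c$ is the supremum of the $r$ for which some conventional controller stabilizes $\mathcal G_r$.*

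Three published facts will be used.

- **F1** [9]. If $r<r_*$, then $G_0u+rS\Delta|u|=b$ has exactly one solution for every $b$ and every diagonal sign matrix $S$.
- **F2** [10]. One has $r_*\le(3+2\sqrt2)\,m/\rho(|G_0^{-1}|\Delta)$.
- **F3** [13]. An asymptotically stable linear differential inclusion with a compact convex set of matrices is exponentially stable, uniformly over its solutions.

## III. The Margins of Implicit and Conventional Control

### A. Basic theories

The first theorem uses the law of [5], with $G_0$ kept inside the equation.

**Theorem 1.** *If $r<r_*$ and $\mu>0$, the equation*

$$G_0u+rS(s)\Delta|u|=-S(s)(\bar\eta+\mu\mathbf 1)\tag{2}$$

*defines a unique control, under which $s(t)=0$ for all $t\ge\|s(0)\|/\mu$. If $r\ge r_*$, no controller stabilizes $\mathcal G_r$.*

**Proof.** Solvability is F1. Let $s_i\ne0$ have sign $\sigma_i$. Every limit value $u$ of the law satisfies

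$$\sigma_i[Gu+\eta]_i\le\sigma_i[G_0u]_i+r[\Delta|u|]_i+\bar\eta_i=-\mu .$$

This inequality passes to convex combinations, so $|s_i|$ decreases at rate at least $\mu$ whenever it is nonzero. If $r\ge r_*$, take a constant $G\in\mathcal G_r$ and $p\ne0$ with $p^TG=0$. With $\eta=0$, the quantity $p^Ts$ is constant under every control. □

**Theorem 2.** *For all $G_0$ and $\Delta$, $r_c\le r_*\le(3+2\sqrt2)\,m\,r_c$.*

**Proof.** The first inequality follows from Theorem 1. If $r\rho(|G_0^{-1}|\Delta)<1$, there is a vector $d>0$ with $r|G_0^{-1}|\Delta d<d$. Put $y=G_0^{-1}s$ and $u=-\operatorname{diag}(d)\operatorname{sign}(y)$. Whenever $y_i\neq0$,

$$\operatorname{sign}(y_i)\,\dot y_i\le-d_i+r[|G_0^{-1}|\Delta d]_i<0 .$$

Hence $r_c\ge1/\rho(|G_0^{-1}|\Delta)$, and F2 applies. □

The main result shows that optimizing over all conventional controllers cannot improve this worst-case factor by more than $O(\ln m)$.

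**Theorem 3.** *There is an absolute constant $C$ with the following property. For every $m\ge2$, there is a matrix $G_0\in\{0,\pm1\}^{m\times m}$ with unit diagonal such that, for $\Delta=I$,*

$$r_*\ge1\qquad\text{and}\qquad r_c\le C\,\frac{\ln m}{m}.$$

The constant obtained is very large. The next theorem shows that a gap also exists in low dimension.

**Theorem 4.** *For*

$$G_0=\begin{bmatrix}0&1&1&1\\-1&0&1&-1\\-1&-1&0&1\\-1&1&-1&0\end{bmatrix},\qquad\Delta=|G_0|,\tag{3}$$

*one has $r_c<r_*=1$.*

Theorems 3 and 4 are proved in Section IV.

**Remark 1.** The hypothesis of [5] is $G=M(I+F)Q$ with $|F|\le\bar F$, where some induced norm of $\bar F$ is below 1. Then $\bar Fd<d$ for some $d>0$. For constant $M$ and $Q$, the proof of Theorem 2 shows that $u=-Q^{-1}\operatorname{diag}(d)\operatorname{sign}(M^{-1}s)$ is stabilizing. The gap therefore lies beyond that hypothesis.

**Remark 2.** Theorems 3 and 4 use arbitrarily fast variation and make no claim about a constant unknown HFGM. For linear and unit vector laws, measurable dependence on time suffices. For relay laws, the proof uses the convexification in Section II, which lets $G$ vary in step with the relays.

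**Remark 3.** The same radii are out of reach for time-invariant $C^1$ controllers that must achieve local exponential stability uniformly in $G(\cdot)$. Indeed, the exponential estimate passes to the linearization.

### B. A necessary condition for conventional controllers

**Lemma 1.** *If a conventional controller stabilizes $\mathcal G_r$, then a linear one does.*

**Proof.** See Appendix A.

With a linear controller and $z=(s,\xi)$, the closed loop is

$$\dot z=\mathcal A_Gz,\qquad\mathcal A_G=\mathcal A+\mathcal BG\mathcal C,\qquad u=\mathcal Cz,$$

where $\mathcal B=[I\ \ 0]^T$ and $\mathcal B^T\mathcal A=0$. For real $\lambda\ge0$, define

$$T_G(\lambda)=-\mathcal C(\lambda I-\mathcal A_G)^{-1}\mathcal B,\qquad Y_G(\lambda)=G-G\,T_G(\lambda)\,G .$$

Both matrices are $m\times m$, whatever the order of the controller.

**Lemma 2.** *Let a linear controller stabilize $\mathcal G_r$, and let $G,G'\in\mathcal G_r$ and $\delta=G'-G$. Then $T_G$ is continuous, $T_G(0)=G^{-1}$, and $T_G(\lambda)\to0$ as $\lambda\to\infty$. For all $\lambda\ge0$ and $\theta\in[0,1]$,*

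$$T_{G'}=(I+T_G\delta)^{-1}T_G,\tag{4}$$

$$\det\big(I+[(1-\theta)G^{-1}+\theta T_G]\,\delta\big)>0,\tag{5}$$

$$\det\big(I+\theta\,Y_G\,[(G')^{-1}-G^{-1}]\big)>0.\tag{6}$$

**Proof.** See Appendix B.

These inequalities correspond to a gain that is redrawn at rate $\lambda$, equal to $G$ with probability $\theta$ and to $G'$ otherwise. If an entry of $(G')^{-1}$ can be made large with either sign, (6) forces the transposed entry of $Y_G$ to be small for every $\lambda$. The plants below have so many such entries that $T_G$ cannot move continuously from $G^{-1}$ to $0$.

## IV. The Two Plants

### A. A four-input plant

*1) Model analysis*

The matrix in (3) has determinant 9, and its determinant expansion has nine nonzero terms. All nine therefore equal $+1$. They remain positive when $r<1$, whereas $0\in\mathcal G_1$. Thus $r_*=1$.

*2) Failure of conventional control*

**Proof of Theorem 4.** Suppose $r_c=1$. By Lemma 1, there are linear controllers for radii $r_k\uparrow1$. Since $\|G_0^{-1}\|=1$, we can choose $\lambda_k$ with $\|T_{G_0}(\lambda_k)\|=1/6$ for the $k$th controller. Along a subsequence, these matrices converge to some $T$. Put $K=(I-TG_0)^{-1}T\ne0$.

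For $G\in\mathcal G_{1/2}$, equation (4) gives

$$Y_G(\lambda_k)\to Y=G(I+KG)^{-1}.$$

Multiplying (6) by $\det G'$ and passing to limits gives

$$\det\big(G'+\theta Y(I-G^{-1}G')\big)\ge0\qquad(G'\in\mathcal G_1,\ 0\le\theta\le1).\tag{7}$$

Fix $i$. Let $G'$ retain the three entries of $G_0$ on one cyclic permutation of the other three indices, and be zero elsewhere. Then $G'e_i=0$ and $\operatorname{adj}G'=\pm e_ie_i^T$. Since $G_0$ is skew-symmetric, the two cyclic permutations give opposite signs. Differentiating (7) at $\theta=0$ therefore yields $Y_{ii}=0$.

The set $\mathcal G_{1/2}$ has nonempty interior among matrices with zero diagonal. Hence the rational function $[G(I+KG)^{-1}]_{ii}$ vanishes identically on that space. Its quadratic term at $G=0$ is

$$-\sum_{j,l\ne i}G_{ij}K_{jl}G_{li}.$$

Thus $K_{jl}=0$ whenever $j,l\ne i$. Since $i$ is arbitrary, $K=0$, a contradiction. □

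The last step is the quadratic invariance argument of [14], with the roles of plant and controller exchanged.

### B. A plant on a grid of one-way streets

*1) Model analysis*

Let $q$ be a large odd integer, fixed below. The *nodes* are the integer points $(x,y)$ of $[0,q]^2$. The $E=2q(q+1)$ unit segments between them are the *edges*. Horizontal edges point east when $y$ is even and west when $y$ is odd. Vertical edges point north when $x$ is odd and south when $x$ is even. The boundary is then a directed cycle. Northbound edges have sign $-1$, and all others have sign $+1$.

Insert $N$ equally spaced *inner vertices* into each edge, dividing it into $N+1$ arcs. The first arc carries the sign of the edge, and the others carry $+1$. Nodes and inner vertices together are called *vertices*. Let $W_{ba}$ be the sign of the arc from $a$ to $b$, or zero if there is none. The plant is

$$G_0=I-W,\qquad\Delta=I,\qquad m=(q+1)^2+EN.\tag{8}$$

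Its admissible matrices are $G=\operatorname{diag}(d)-W$ with $|d_a-1|\le r$.

Paths and cycles are always directed and simple. For $d>0$, the *weight* of a path or cycle $\omega$ is $w(\omega)=\prod_{a\in\omega}d_a^{-1}$. Its sign is the product of the signs of its arcs.

**Lemma 3.** *Every cycle has sign $-1$.*

**Proof.** See Appendix C.

Let $\Theta$ be the sum, over all families of vertex-disjoint cycles, of the products of their weights. The empty family contributes 1. Let $\Theta_\omega$ be the same sum over families avoiding $\omega$. By Lemma 3, Mason's formulas [15] read

$$\det G=\Theta\prod_ad_a,\qquad[G^{-1}]_{ba}=\sum_{\omega:\,a\to b}\operatorname{sign}(\omega)\,w(\omega)\,\frac{\Theta_\omega}{\Theta},\tag{9}$$

with $1\le\Theta_\omega\le\Theta$. They also apply to principal submatrices. In particular, $r_*\ge1$. The numbers of terms in these sums are bounded in terms of $q$ alone.

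Distances in the plane are measured in the maximum norm.

**Definition 3.** *Two vertices are remote if they are at least 12 apart and at least one of them is at distance at least 12 from the boundary.*

**Lemma 4.** *Let $a,b$ be remote vertices lying on edges $\alpha,\beta$, respectively. There are two paths of opposite signs that both begin with $\alpha$ and a common second edge $\alpha'$, and both end with a common edge $\beta'$ followed by $\beta$.*

**Proof.** See Appendix C.

Every edge lies on a directed rectangle of at most eight edges. A step against an edge can thus be replaced by at most seven permitted steps. Hence there is an integer $k$, independent of $q$ and $N$, with the following property:

> **(P)** If two vertices are within 14 of each other, or both are within 14 of the boundary, each can be reached from the other by a path that enters at most $k$ non-boundary edges.

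Fix $h=2k+16$ and $q=7h+1$. From now on, only $N$ varies, and it is assumed large. Constants in $O(\cdot)$ are absolute. In particular, they depend on neither the controller nor $\lambda$.

*2) Failure of conventional control*

Set

$$g=N^{-9},\qquad\Gamma=N^{72E+44},\qquad r=\frac{4\ln\Gamma}{N}.\tag{10}$$

To give an edge the *gain* $\gamma$ means to set $d_a=\gamma^{-1/N}$ at its inner vertices, with $d_a=1$ at nodes. All gains in $[\Gamma^{-3},\Gamma]$ are available in $\mathcal G_r$, even after further changes of size $O(1/N)$ in the diagonal entries.

Let $\Lambda$ be the cycle bounding $[h,q-h]^2$. Give gain 1 to the edges of $\Lambda$ and of the boundary. Call the other edges *weak*, number them $j=1,2,\dots$, and give edge $j$ the gain $g^{1+2^{-j}}$. Denote the resulting matrix by $\hat G$.

A *probe matrix* is obtained from $\hat G$ by adding $1/N$ to at most two diagonal entries on $\Lambda$. For a probe matrix, all weights are $O(1)$ and $\Theta=4+o(1)$. By (9), the entries of its inverse are $O(1)$, and

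$$|[G^{-1}]_{ab}|=\tfrac12+o(1)\qquad(a,b\in\Lambda).\tag{11}$$

In the next two lemmas, a linear controller is assumed to stabilize $\mathcal G_r$, $G$ is a probe matrix, and $\lambda\ge0$ is arbitrary.

**Lemma 5.** *The entries of $T_G$ on $\Lambda\times\Lambda$ are $O(N^2)$. Moreover, $[Y_G]_{ab}=O(g)$ if $a,b$ are remote, and $[Y_G]_{ab}=O(N^2g^{-2k})$ otherwise.*

**Proof.** See Appendix D.

A subscript $\Lambda$ denotes the principal submatrix on $\Lambda$. For $a,b\in\Lambda$, let $\operatorname{dist}(a,b)$ be the number of arcs on the shorter way around $\Lambda$. Put $\ell=2h(N+1)$. The cycle has $n=4(5h+1)(N+1)>10\ell$ vertices.

**Lemma 6.** *If $a,b\in\Lambda$ and $\operatorname{dist}(a,b)\ge\ell$, then*

$$\big[G_\Lambda-G_\Lambda(T_G)_\Lambda G_\Lambda\big]_{ab}=O(N^{-5}).$$

**Proof.** See Appendix E.

**Proof of Theorem 3.** Suppose a linear controller stabilizes the plant (8) at the radius (10). Put $H=\hat G_\Lambda$ and $T=(T_{\hat G})_\Lambda$. Numbering $\Lambda$ cyclically, we have $[Hv]_j=v_j\pm v_{j-1}$. Define

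$$\tau(\lambda)=\max\{|T_{ij}(\lambda)|:\ \operatorname{dist}(i,j)\ge4\ell\}.$$

By (11) and Lemma 2, $\tau(0)>1/4$ and $\tau(\lambda)\to0$. Fix $\lambda$ with $\tau(\lambda)=1/4$, and put

$$\Phi=I-HT,\qquad\Psi=I-TH,\qquad Z=H-HTH=H\Psi=\Phi H .$$

*Step 1: consequences of Lemma 6.* Let $\hat G+\delta$ be a probe matrix, and view $\delta$ as a matrix on $\Lambda$. By (4) and direct multiplication, the matrix in Lemma 6 equals

$$Z+\Phi\,\delta(I+T\delta)^{-1}\Psi .$$

By (5) with $\theta=1$, $\det(I+T\delta)$ is positive for every choice of signs of the nonzero entries of $\delta$. Its average over these choices is 1. Hence $0<1+T_{ii}/N<2$ and $0<\det(I+T\delta)<4$.

Let $\operatorname{dist}(a,b)\ge\ell$. Take $\delta$ with zero, one and two nonzero entries in turn, and clear the denominator $\det(I+T\delta)$. This gives, for all $i\ne j$,

$$Z_{ab}=O(N^{-5}),\tag{12}$$

$$\Phi_{ai}\Psi_{ib}=O(N^{-4}),\tag{13}$$

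$$\Phi_{ai}T_{ij}\Psi_{jb}+\Phi_{aj}T_{ji}\Psi_{ib}=O(N^{-3}).\tag{14}$$

*Step 2: large entries of $\Phi$ and $\Psi$.* Fix $j$. Choose $v$ with entries $\pm1$ at $j-4\ell,\dots,j+4\ell-1$ and zero elsewhere, with signs such that $Hv=\pm e_{j-4\ell}\pm e_{j+4\ell}$. Then

$$|[\Psi v]_j|\ge1-2\tau=\tfrac12 .$$

Hence some vertex $b(j)$ within distance $4\ell$ of $j$ satisfies $|\Psi_{j,b(j)}|\ge1/(2n)$. The transposed argument gives, for every $i$, a vertex $a(i)$ within distance $4\ell$ of $i$ with $|\Phi_{a(i),i}|\ge1/(2n)$.

*Step 3: these entries are near the diagonal.* Suppose $b=b(j)$ has $\operatorname{dist}(j,b)\ge\ell$. Let $i$ be the vertex opposite to $b$ on $\Lambda$. The vertices at distance at least $\ell$ from $b$ form one stretch of the cycle, containing $i$ and $j$. By $H\Psi=Z$ and (12), consecutive entries of column $b$ of $\Psi$ on this stretch have absolute values differing by $O(N^{-5})$. Thus

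$$|\Psi_{ib}|\ge\frac1{2n}-O(N^{-4}).$$

But $\operatorname{dist}(a(i),b)\ge n/2-4\ell>\ell$, so (13) gives $\Phi_{a(i),i}\Psi_{ib}=O(N^{-4})$. This is impossible because $n=O(N)$. Therefore $\operatorname{dist}(j,b(j))<\ell$ for every $j$. In the same way, $\Phi H=Z$ gives $\operatorname{dist}(i,a(i))<\ell$ for every $i$.

*Step 4: contradiction.* Choose $i,j$ with $\operatorname{dist}(i,j)\ge4\ell$ and $|T_{ij}|=1/4$. Put $a=a(i)$ and $b=b(j)$. By Step 3, $\operatorname{dist}(a,b)\ge\ell$. By (13) and Step 2, both $\Psi_{ib}$ and $\Phi_{aj}$ are $O(N^{-3})$. Since $|T_{ji}|\le1/4$, the second term of (14) is $O(N^{-6})$. The first has absolute value at least $1/(16n^2)$, contradicting (14).

By Lemma 1, it follows that $r_c\le4\ln\Gamma/N=O(\ln m/m)$ for the sizes in (8), once $N$ is large.

For any other large $m$, append fewer than $E$ decoupled channels of nominal gain 1. A linear stabilizer of the enlarged plant would give one for (8), by holding the extra gains at 1 and regarding the extra channels as controller states. For the finitely many remaining $m$, take $G_0=I$ and enlarge $C$. □

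## V. Conclusion

For an HFGM that varies arbitrarily within intervals, the implicit law (2) attains the largest margin available to any controller. In the worst case, relay laws, unit vector laws and linear time-invariant controllers all fall short of it by a factor of order at least $m/\ln m$ and at most $m$. Whether the logarithm can be removed, and whether linear time-varying controllers suffer the same loss, are not settled here.

## Appendix A

**Proof of Lemma 1.** Consider a stabilizing relay law. At $s=L^{-1}e_i$, its limit values are $-K\sigma$, where $\sigma\in\{\pm1\}^m$ and $\sigma_i=1$. This point is not an equilibrium, so the compact convex hull of the corresponding vectors $GK\sigma$, $G\in\mathcal G_r$, omits zero. By separation, there are $p_i$ and $\epsilon>0$ with $p_i^TGK\sigma\ge\epsilon$ for all these $G$ and $\sigma$. We may use the same $\epsilon$ for all $i$.

Let $P$ have rows $p_i^T$. Minimizing over $\sigma$ gives

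$$[PGK]_{ii}-\sum_{j\ne i}|[PGK]_{ij}|\ge\epsilon .$$

In particular, $P$ is nonsingular. Under $u=-KPs$, the vector $y=Ps$ satisfies $\dot y=-PGKy$, so $\|y\|$ decays at exponential rate $\epsilon$.

Now consider a stabilizing unit vector law. The time change $t'=\int_0^t\|Ls\|_2$ turns each nonzero solution for $u=-Ks$ into a solution for that law. Lyapunov stability and boundedness carry over. If $t'\to\infty$, so does convergence. Otherwise $\|Ls\|_2$ is integrable and $\dot s$ is bounded, which again gives $s\to0$. □

## Appendix B

**Proof of Lemma 2.** Each $\mathcal A_G$ is Hurwitz, which gives continuity and the limit at infinity. From $\mathcal B^T\mathcal A_G=G\mathcal C$ we obtain $GT_G(0)=I$. The resolvent identity gives $(I+T_G\delta)T_{G'}=T_G$, so (4) follows from (5).

By F3, for some $\epsilon>0$ the formula $\nu(z)=\sup e^{\epsilon t}\|z(t)\|$ defines a norm. The supremum is over $t\ge0$ and all solutions starting at $z$. This norm satisfies $\nu(e^{\mathcal A_Gt}z)\le e^{-\epsilon t}\nu(z)$, and integration gives

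$$\nu\big(\lambda(\lambda I-\mathcal A_G)^{-1}z\big)\le\frac{\lambda}{\lambda+\epsilon}\,\nu(z)\qquad(G\in\mathcal G_r).\tag{15}$$

Suppose the matrix in (5) annihilates $u$. Define

$$\bar z=-(1-\theta)\mathcal A_G^{-1}\mathcal B\delta u,\qquad v=(\lambda I-\mathcal A_G)^{-1}\mathcal B\delta u,$$

$$z_1=\bar z+\theta v,\qquad z_2=\bar z-(1-\theta)v.$$

Then $\bar z=(1-\theta)z_1+\theta z_2$ and $\mathcal Cz_1=u$. Substitution gives

$$(\lambda I-\mathcal A_{G'})z_1=\lambda\bar z=(\lambda I-\mathcal A_G)z_2 .$$

By (15), both $\nu(z_1)$ and $\nu(z_2)$ are at most $\lambda\nu(\bar z)/(\lambda+\epsilon)$. Hence $\bar z=0$, $z_1=0$ and $u=0$.

The determinant in (5) is thus nonzero. This remains true as $\delta$ is scaled down to zero, so the determinant is positive.

Finally, multiplying the matrix in (5) by $G$ on the left and $(G')^{-1}$ on the right gives the matrix in (6). By (5) with $\theta=0$, $\det G$ and $\det G'$ have the same sign. □

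## Appendix C

**Proof of Lemma 3.** A cycle is a simple closed polygon. Each maximal northbound run joins two horizontal runs. Its length is odd exactly when those runs have opposite directions. This happens exactly when the tangent direction crosses north instead of touching it and turning back. The total turning is $\pm2\pi$, so the number of crossings is odd. The number of northbound edges is therefore odd. □

**Proof of Lemma 4.** The sign of a path between nodes is $(-1)^{\int x\,dy}$. Two paths with the same ends thus have opposite signs exactly when the signed area between them is odd. This property is preserved by symmetries of the square.

A quarter turn preserves the directed grid, and reflection in the diagonal reverses every edge. We may therefore assume that $a$ is at least 12 from the boundary and that $\beta$ points east. Translate by an even vector so that the tail of $\alpha$ lies in $\{0,1\}^2$. The boundary and the ends of $\beta$ then lie outside $[-8,9]^2$.

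Begin with $\alpha$. If its head is in $\{0,1\}^2$, next take the edge leaving that square. We are now on the clockwise cycle bounding $[-1,2]^2$. Follow it to $(2,0)$ and step to $(3,0)$. From there, use the two alternatives

$$(3,0)\to(3,3)\to(-3,3),$$

$$(3,0)\to(4,0)\to(4,-3)\to(-3,-3)\to(-3,3).$$

They contain three and six northbound edges, respectively. Everything so far lies in $[-3,4]\times[-3,3]$.

Let the left boundary be $x=x_0$, and let $\beta$ have height $y_0$. Both numbers are even, and $x_0\le-10$. Continue both paths from $(-3,3)$ through the following corners, and then east through $\beta$.

| Position of $\beta$ | Corners |
|---|---|
| $-2\le y_0\le2$, to the right of the origin | $(-4,3),\ (-4,-4),\ (5,-4),\ (5,y_0)$ |
| any other position with $y_0\le2$ | $(x_0,3),\ (x_0,y_0)$ |
| $y_0\ge4$, tail not on the left boundary | $(x_0+1,3),\ (x_0+1,y_0)$ |
| $y_0\ge4$, tail on the left boundary | $(x_0+3,3),\ (x_0+3,y_0+1),\ (x_0,y_0+1),\ (x_0,y_0)$ |

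In every case, both paths are directed and simple, and they share their first two and last two edges. □

## Appendix D

**Proof of Lemma 5.** Write $A=G^{-1}$, $T=T_G$ and $Y=Y_G$.

*Step 1: a bound for $T$ in terms of $A$.* Let $M$ be $A$, $T$ or $(A+T)/2$. For $a\ne b$, apply (5) with $\delta=(\pm e_ae_a^T\pm e_be_b^T)/N$. The four determinants are positive and have mean 1. Their signed averages give

$$|M_{aa}|<N,\qquad|M_{bb}|<N,\qquad|M_{aa}M_{bb}-M_{ab}M_{ba}|<N^2 .$$

Thus $|M_{ab}M_{ba}|<2N^2$ for all three choices of $M$. It follows that the numbers $T_{ab}A_{ba}$ and $T_{ba}A_{ab}$ have sum at most $12N^2$ and product at most $4N^4$ in absolute value. Therefore

$$|T_{ab}A_{ba}|\le13N^2.\tag{16}$$

This also holds for $a=b$.

*Step 2: a lower bound for $A$.* If several paths lead from $a$ to $b$, they have the same partial edges at their ends. They differ in the sets of weak edges that they traverse completely. Indeed, if two such sets agreed, the difference of the paths would be a nonzero circulation on $\Lambda$ and the boundary. One path would then contain a whole cycle.

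Distinct sets give distinct sums of the exponents $1+2^{-j}$. For large $N$, one term therefore dominates the sum in (9), and

$$|A_{ba}|\ge\tfrac16\max_{\omega:\,a\to b}w(\omega).$$

Each weak gain is at least $g^2$. Combining this with (16) gives $T_{ab}=O(N^2)$ on $\Lambda\times\Lambda$, $T_{ab}=O(N^2g^{-2k})$ for the pairs in (P), and $T_{ab}=O(N^2g^{-2E})$ for all pairs.

The entry $Y_{ab}$ involves only entries of $T$ at vertices equal or adjacent to $a$ and $b$. This proves the assertion for pairs that are not remote. It also gives

$$\|Y\|\le N^c,\qquad c=18E+4 .$$

Note that $\Gamma=N^{4c+28}$.

*Step 3: two nearly singular matrices.* Let $a,b$ be remote. For each path in Lemma 4, called a *route*, define a matrix as follows. Give $\alpha'$ and $\beta'$ gain $\Gamma$, the other edges of the route gain 1, and all edges off the route gain $\Gamma^{-3}$. Call the two matrices $G_+$ and $G_-$.

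Every cycle contains an edge off the route, so $\Theta_\omega/\Theta=1+O(\Gamma^{-1})$. A path has weight $O(\Gamma)$ unless it meets inner vertices of both $\alpha'$ and $\beta'$ and contains no complete edge off the route. The exceptional paths are exactly the concatenations of three pieces:

- an initial piece that reaches the head of $\alpha'$ through $\alpha'$ and contains no complete edge other than $\alpha,\alpha'$;
- the part of the route between $\alpha'$ and $\beta'$;
- a final piece that leaves the tail of $\beta'$ through $\beta'$ and contains no complete edge other than $\beta',\beta$.

At most one initial piece starts at a given vertex $i$. Let $\Gamma p_i$ be its signed weight, or zero if there is none. Likewise, let $\Gamma v_j$ be the signed weight of the final piece ending at $j$. The vectors $p,v$ are the same for both routes, their entries are $O(1)$, and $|p_a|=|v_b|=1$. The middle pieces have weight 1 and opposite signs. With suitable labels, (9) gives

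$$G_\pm^{-1}-A=\pm\Gamma^2vp^T+X_\pm,\qquad\|X_\pm\|=O(N\Gamma).$$

Apply (6) with $G'=G_\pm$ and $\theta=\Gamma^{-3/2}$. The matrices $J_\pm=\theta YX_\pm$ have norm $O(N^{c+1}\Gamma^{-1/2})=o(1)$. The determinant formula for a rank-one update gives

$$1\pm\Gamma^{1/2}p^T(I+J_\pm)^{-1}Yv>0 .$$

Using both signs, we obtain

$$p^TYv=O(N^{2c+2}\Gamma^{-1/2})=O(N^{-12}).\tag{17}$$

*Step 4: isolating one entry.* In $G_\pm$, divide $d_b$ by $1+1/N$, and multiply $d_j$ by $1+1/N$ for each successor $j$ of $b$. Final pieces reach these successors only through $b$. The change therefore replaces $v$ by $v+v_be_b/N$ and leaves $p$ and the middle piece unchanged. The analogous change at $a$ and its predecessors replaces $p$ by $p+p_ae_a/N$.

All weights change by bounded factors, so (17) holds with neither, either or both changes. The alternating sum of these four estimates gives $N^{-2}Y_{ab}=O(N^{-12})$. Hence $Y_{ab}=O(g)$. □

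## Appendix E

**Proof of Lemma 6.** Let $R$ be the set of vertices outside $\Lambda$, and define

$$U=\begin{bmatrix}I\\-G_{RR}^{-1}G_{R\Lambda}\end{bmatrix},\qquad P=\begin{bmatrix}I&-G_{\Lambda R}G_{RR}^{-1}\end{bmatrix},\qquad\tilde H=G_\Lambda-G_{\Lambda R}G_{RR}^{-1}G_{R\Lambda}.$$

Block multiplication gives

$$PY_GU=\tilde H-\tilde H(T_G)_\Lambda\tilde H .\tag{18}$$

Apply (9) to $G_{RR}$. A path that leaves $\Lambda$ uses only weak edges until it returns to $\Lambda$ or reaches the boundary, which is at distance $h$. Consequently, $\tilde H-G_\Lambda$ has entries $O(g)$, the entries of $P$ and $U$ are $O(1)$, and

$$P_{ai}=O\big(g^{\min(\|a-i\|,\,h)-1}\big),\qquad U_{jb}=O\big(g^{\min(\|j-b\|,\,h)-1}\big).$$

The distance along the perimeter of a square is at most twice the distance in the maximum norm. Thus $\operatorname{dist}(a,b)\ge\ell$ implies $\|a-b\|\ge h$.

Consider a term $P_{ai}[Y_G]_{ij}U_{jb}$. If $i,j$ are remote, it is $O(g)$ by Lemma 5. Otherwise $i,j$ are within 12 of each other, or both are within 12 of the boundary. In either case, the two minima above sum to at least $h-12$. By Lemma 5 and the choice of $h$, the term is then

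$$O(N^2g^{h-14-2k})=O(N^2g).$$

There are $O(N^2)$ terms, so the $(a,b)$ entry of (18) is $O(N^4g)$. Since $(T_G)_\Lambda$ has entries $O(N^2)$, replacing $\tilde H$ by $G_\Lambda$ changes this entry by $O(N^4g)$. Finally, $N^4g=N^{-5}$. □
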